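# Telling Performativity from Drift without Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is retrained on a changing population may be causing the change or only following it. Existing methods separate these explanations by intervening on the deployed model or by restricting how the population can move on its own. We show that an ordinary training log can separate them. We construct a single sequential test that has finite-sample level against every exogenous drift and needs only two independent observations per round. Under repeated risk minimization, it detects every ergodic, responsive population with probability one. For stochastic gradient descent with step sizes of order $t^{-a}$, $0<a<1$, in smooth problems, we prove a dichotomy. The test detects the response with probability one unless three conditions all hold: the step sizes are square summable, the score of the response is a symmetric linear transform of the loss gradient, and feedback inflates the asymptotic covariance. When all three hold, an explicit drift imitates the entire infinite log within finite relative entropy, and no consistent test exists. Generative models trained partly on their own output fall in this class.

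## 1 Introduction

In performative prediction [Perdomo et al., 2020], deploying a parameter $\theta$ induces a data distribution $\mathcal D(\theta)$. Retraining then approximates the map
$$G(\theta)=\arg\min_{\theta'}\mathbb E_{z\sim\mathcal D(\theta)}\ell(z;\theta'),$$
whose fixed point $\theta_{\rm PS}$ is the performatively stable point. Li et al. [2025] developed statistical inference for this process. Their central limit theorem shows that sampling error passes from round to round through the Jacobian $\nabla G$. They estimate this Jacobian by deploying perturbed policies, and they assume that the map $\mathcal D$ is the same in every round.

A more basic question comes first: **is the population responding to the model at all?** An analyst often has no way to perturb the policy and no reason to believe that the population would otherwise stand still. The question then looks unanswerable. The policy is a deterministic function of past data, any hidden trend is a confounder, and every sequence of populations produced by feedback could also have arisen by itself.

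Our starting point is that the propagation of sampling error is itself evidence of feedback. A drifting population can do anything except react to which individuals happened to be sampled. For example, split each batch into halves, fit a scalar parameter on each half, and ask whether it rose since the previous round. Under any drift, the two answers are conditionally independent and identically distributed, so they disagree with probability at most $1/2$. Under repeated risk minimization with large batches and $A=\nabla G(\theta_{\rm PS})>0$, they disagree with probability tending to
$$\frac12+\frac1\pi\arcsin\frac{A}{2+A}.\tag{1}$$

**Our contributions.** We determine how far this kind of evidence reaches.

(1). We construct one test that is valid under arbitrary drift and requires no knowledge of the loss, the learning rule or the response. It detects every responsive ergodic retraining loop, at every batch size $n\ge2$ (Theorem 3.2). Inverting it gives confidence sets for a location response whose validity needs neither perturbation nor stationarity.

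(2). For stochastic gradient descent, we give a necessary and sufficient condition for performativity to be distinguishable from drift (Theorem 4.1). The same test succeeds whenever consistent testing is possible. In every exceptional case, confidence intervals that ignore feedback are too short in some direction.

(3). We study feedback and drift acting together. Slow drift does not prevent detection. Rough drift can conceal a weak response exactly, but one unused observation per round makes the effect estimable again (Proposition 5.1).

### 1.1 Related Work

**Inference under performativity.** Cutler et al. [2024] prove asymptotic normality for an averaged version of the stochastic gradient method of Mendler-Dünner et al. [2020]. Li et al. [2025] treat repeated risk minimization and prediction-powered inference. Gao et al. [2026] extend that work to repeated gradient descent, and Zhang et al. [2026] study efficiency. All of these fix the distribution map. Lee and Zrnic [2026] combine feedback with exogenous drift and prove regret bounds.

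**Identifying performative effects.** Mendler-Dünner et al. [2022] identify the effect of predictions on outcomes within a fixed structural model. Gower-Winter et al. [2024] and Gower-Winter and Krempl [2026] detect performativity by intervention. The closest work is Cheng et al. [2023], who obtain identification from shocks that pass through a deterministic platform. They work with temporally independent shocks and independent rollouts. Our null hypothesis allows arbitrary dependence and nonstationarity, and we observe one trajectory. To our knowledge, neither detection against this null nor the dichotomy was previously known.

**Ideas from other fields.** Separating true from apparent contagion is a classical problem [Feller, 1943]. Economists have used idiosyncratic fluctuations as instruments [Hoxby, 2000; Gabaix and Koijen, 2024]. In optics, feedback is known to push a photocurrent's spectrum below the shot-noise floor [Shapiro et al., 1987], and (1) is an instance of that linear mechanism. Our imitating drift builds on the fact that exponential smoothing is the optimal filter for a drifting mean [Muth, 1960]. Square summability enters much as in the theorem of Kakutani [1948]. The product decomposition in Proposition 5.1 is a simple relative of separability arguments for weakly coupled quantum systems [Bakshi et al., 2024].

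## 2 Background

**Learning loops.** Observations lie in a standard Borel space $\mathcal Z$, and parameters lie in a Borel set $\Theta\subseteq\mathbb R^d$. In round $t$, the learner deploys $\theta_t$, receives a batch $X_t=(z_{t,1},\dots,z_{t,n})$, and sets $\theta_{t+1}=U_t(\theta_t,X_t)$. The analyst sees the *log* $(\theta_t,X_t)_{t\ge1}$. In a *performative loop*, $X_t$ has law $\mathcal D(\theta_t)^n$ given the past.

Repeated risk minimization (RRM) sets $\theta_{t+1}=\hat\theta(X_t)$, where $\hat\theta$ minimizes the empirical risk. Stochastic gradient descent (SGD) starts at a fixed $\theta_1$ and sets
$$\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\frac{\eta_t}{n}\sum_{i=1}^n\nabla_\theta\ell(z_{t,i};\theta_t)\Big),\qquad \eta_t=\eta_1t^{-a},\quad \eta_1>0,\quad 0<a<1.\tag{2}$$

**Drift.** The data follow a *drift* if there is a random sequence of distributions $(P_t)$ such that, given this sequence and $\theta_1$, the batches are independent with laws $P_t^n$. Nothing is assumed about $(P_t)$. A sequential test has *level* $\alpha$ if, under every drift, it ever rejects with probability at most $\alpha$.

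When $n=1$, every loop is a drift: take the $P_t$ to be point masses along an independent run of the loop. We therefore assume $n\ge2$.

**Smooth loops.** The validity of our test needs no further assumptions. Some results on power, and the impossibility result, use the following.

**Assumption 2.1.** The set $\Theta$ is compact and convex, with $\theta_{\rm PS}$ in its interior. Write $P_*=\mathcal D(\theta_{\rm PS})$.

(a). (*Smooth response*) Each $\mathcal D(\theta)$ has a density $p(z,\theta)$ with respect to $P_*$. The function $\log p$ and its first two $\theta$-derivatives are bounded.

(b). (*Smooth loss*) The first three $\theta$-derivatives of $\ell$ are bounded. The matrices $H=\mathbb E_{P_*}\nabla_\theta^2\ell(z;\theta_{\rm PS})$ and $\Sigma=\mathrm{Cov}_{P_*}\nabla_\theta\ell(z;\theta_{\rm PS})$ are positive definite.

(c). (*Stability*) For some $\gamma_0>0$ and all $\theta\in\Theta$,
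$$(\theta-\theta_{\rm PS})^\top\mathbb E_{\mathcal D(\theta)}\nabla_\theta\ell(z;\theta)\ge\gamma_0|\theta-\theta_{\rm PS}|^2.$$

The usual contraction conditions of Perdomo et al. [2020] imply (c). Define
$$\psi(z)=-\nabla_\theta\ell(z;\theta_{\rm PS}),\qquad s(z)=\nabla_\theta\log p(z,\theta_{\rm PS}),\qquad \Gamma=\mathbb E_{P_*}[\psi s^\top],\qquad J=H-\Gamma.$$
Here $s$ is the score that Li et al. [2025] estimate by perturbation, evaluated at the stable point. For strongly convex losses, $A=\nabla G(\theta_{\rm PS})=H^{-1}\Gamma$. Both $\psi$ and $s$ have mean zero under $P_*$, and (c) gives $J+J^\top\succeq2\gamma_0I$.

**Notation.** We write $Pf=\int f\,dP$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|_p$ the $L^p$ norm. The operator $\mathbb E_t$ conditions on everything before batch $t$.

## 3 Detecting Performativity under Repeated Retraining

### 3.1 A Test That Is Valid under Every Drift

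A *witness* of length $b$ is a measurable function $W:\Theta\times(\mathcal Z^n)^b\to[-1,1]$ such that
$$\int W(\theta,\cdot)\,d(P_1^n\otimes\cdots\otimes P_b^n)\ge0\qquad\text{for all }\theta,P_1,\dots,P_b.$$
Put $W_t=W(\theta_t,X_t,\dots,X_{t+b-1})$. Every measurable $\varphi:\mathcal Z^b\to[-1,1]$ gives an *agreement witness*
$$W_t=\varphi(z_{t,1},\dots,z_{t+b-1,1})\,\varphi(z_{t,2},\dots,z_{t+b-1,2}),\tag{3}$$
because the integral above is then a square.

**Lemma 3.1.** *Fix a witness of length $b$, times $t_1<\dots<t_K$ at least $b$ apart, and positive weights $\lambda=(\lambda_1,\dots,\lambda_K)$. Under every drift and for every $x>0$,*
$$\mathbb P\Big(\sum_k\lambda_kW_{t_k}\le-x|\lambda|\Big)\le e^{-x^2/2}.$$

Fix increasing sequences of finite partitions that generate the Borel sets of $\mathcal Z$ and $\Theta$, using dyadic cubes for $\Theta$. Call a function *simple* if it takes rational values and is measurable with respect to a product of these partitions. There are countably many simple functions, and they are dense in $L^2$ of every probability measure. Let $\mathrm{clip}$ denote truncation to $[-1,1]$. We consider three families of sums.

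1. Take any simple witness of length two. Sum it with unit weights over $K$ consecutive disjoint blocks, starting at round $T$.
2. Take simple functions $f_1,\dots,f_l$ on $\mathcal Z$ that sum to zero, and an integer $b$. Use (3) with
$$\varphi(z_1,\dots,z_{lb})=\mathrm{clip}\Big(b^{-1/2}\sum_{j=1}^{lb}f_{\lceil j/b\rceil}(z_j)\Big),$$
and sum as in family 1.
3. Take a simple $f$ with $|f|\le1$. Use (3) with $\varphi(z,z')=(f(z')-f(z))/2$, and sum over odd $t\le2^r$ with weights $t^{-1/2}$.

After enumerating the choices of functions, each sum is indexed by five positive integers: the family, the functions, and $(b,T,K)$ or $r$, with unused entries set to one. List the sums in order of their largest index. The position of a sum is then at most the fifth power of that index.

The **universal test** rejects as soon as, for some $m$, the $m$-th sum is at most $-|\lambda|\sqrt{2\log(2m^2/\alpha)}$. By Lemma 3.1 and a union bound, it has level $\alpha$ for every learning rule.

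### 3.2 Power of the Test

Consider a loop with a fixed update $U_t=U$. Call it *ergodic* if there is a law $\varpi$ such that $T^{-1}\sum_{t\le T}w(\theta_t)\to\varpi w$ almost surely for each bounded measurable $w$. Call it *responsive* if, for some bounded $f$,
$$\int\mathrm{Var}_{X\sim\mathcal D(\theta)^n}\big(\mathcal D(U(\theta,X))f\big)\,\varpi(d\theta)>0.\tag{4}$$
This says only that the next population depends on the current sample.

**Theorem 3.2 (Detection under retraining).** *Let $n\ge2$ and $\alpha\in(0,1)$.*

*(a). In every responsive ergodic loop, the universal test rejects with probability one.*

*(b). Let $\theta_{t+1}=\hat\theta(X_t)$ for any measurable $\hat\theta$. Suppose that $\mathcal D$ satisfies Assumption 2.1(a) on a compact convex $\Theta$, and that $\mathcal D(\hat\theta(X))$ is not $P_*^n$-almost surely constant. Then there are $\delta,C>0$ with the following property. Let the data come from time-varying maps $\mathcal D_t$ such that*
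$$\sup_\theta\mathrm{TV}(\mathcal D_t(\theta),\mathcal D(\theta))\le\delta\qquad\text{for }T\le t\le T+C\log(2T/\alpha).$$
*Then the test rejects by the end of this window with probability at least $1-\alpha$, whatever happens outside the window.*

Part (a) needs no convexity, smoothness, contraction or density. In part (b), the nonconstancy condition is necessary, since otherwise the loop driven by $\mathcal D$ is itself a drift.

The sampling noise that the test exploits has size $n^{-1/2}$, so one might expect large batches to make detection harder. However, the response is measured at the same precision.

**Proposition 3.3 (Large batches).** *Consider RRM under Assumption 2.1, with a strongly convex loss, a contraction $G$, and $A\ne0$. For even $n$, let $\theta'_t$ and $\theta''_t$ be the empirical risk minimizers on the two halves of $X_t$. There are vectors $u_1,\dots,u_b$ with zero sum and a number $q>1/2$, all independent of $n$, with the following property.*

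*Take $K$ consecutive blocks of $b$ rounds, starting at round $T_n$ with $T_n/\log n\to\infty$. Let $\hat q$ be the fraction of blocks $\{t+1,\dots,t+b\}$ in which $\sum_ju_j^\top\theta'_{t+j}$ and $\sum_ju_j^\top\theta''_{t+j}$ have opposite signs. Then*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P(|\hat q-q|>\delta)=0\qquad\text{for all }\delta>0.$$
*If $d=1$ and $A>0$, one may take $(u_1,u_2)=(-1,1)$, and $q$ is given by (1).*

Under any drift, $K\hat q$ is stochastically dominated by $\mathrm{Binomial}(K,1/2)$. After burn-in, a sign test therefore reaches any prescribed power in a number of rounds that does not grow with $n$.

### 3.3 Confidence Sets for the Response

Consider a location response $z_{t,i}=\zeta_{t,i}+B_0\theta_t$, as in Miller et al. [2021], where the baseline observations $\zeta_{t,i}$ follow an arbitrary drift. For each candidate matrix $B'$, run the universal test on the residuals $z_{t,i}-B'\theta_t$. Let $\mathcal C_T$ be the set of candidates not rejected by round $T$.

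**Corollary 3.4.** *For every learning rule and every baseline drift,*
$$\mathbb P(B_0\in\mathcal C_T\text{ for all }T)\ge1-\alpha.$$
*Suppose also that the baseline law and the update are fixed, that the loop is ergodic, and that $\theta_{t+1}$ given $\theta_t$ is never confined to an affine hyperplane. Then each $B'\ne B_0$ is eventually excluded with probability one.*

## 4 Detection and Masking under Gradient Updates

As its steps shrink, SGD passes less and less sampling noise to the population. Whether enough remains depends on the step sizes and on the form of the response. Define
$$V_{\rm perf}=J^{-1}\Sigma J^{-\top},\qquad V_{\rm static}=H^{-1}\Sigma H^{-1}.$$
The first is the asymptotic covariance of averaged SGD under performativity, per observation [Cutler et al., 2024]. The second is the sandwich covariance used by an analyst who ignores feedback.

**Theorem 4.1 (Dichotomy).** *Consider the loop (2) under Assumption 2.1, with $n\ge2$ and $s\ne0$ in $L^2(P_*)$. Consider the following conditions.*

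*(i). $\sum_t\eta_t^2<\infty$, that is, $a>1/2$.*

*(ii). $s(z)=M\psi(z)$ holds $P_*$-almost surely for a symmetric matrix $M$.*

*(iii). $V_{\rm perf}\succeq V_{\rm static}$.*

***Detection.** If at least one condition fails, the universal test rejects with probability one, at every level $\alpha\in(0,1)$.*

***Masking.** If all three hold, there is a drift, with $P_t\to P_*$ in total variation almost surely, such that the laws $\mathbb Q$ and $\mathbb M$ of the entire log under the loop and under the drift satisfy*
$$\kappa:=\mathrm{KL}(\mathbb Q\,\|\,\mathbb M)<\infty.$$
*Hence every level-$\alpha$ test has power at most $(\kappa+1)/\log(1/\alpha)$, however long it runs. Moreover, for every large $T$, the law of $(X_t)_{t\ge T}$ is within relative entropy $O(T^{1-2a}+T^{a-1})$ of a drift. A level-$\alpha$ test that uses only these batches has power at most $\alpha+o(1)$.*

Conditions (ii) and (iii) together force $M\succeq0$, so the masked responses are self-fulfilling. In one dimension, they say that $s$ is a positive multiple of $\psi$. In a masked loop, the static variance is too small in some direction, yet the log cannot reliably establish that feedback is present. Condition (i) is the classical Robbins–Monro condition on step sizes.

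**Prediction-powered updates.** Suppose that each label is observed according to an independent indicator $r\sim\mathrm{Bernoulli}(\pi)$, $0<\pi<1$, so that $z=(x,r,ry)$. Given an annotator $\hat y(x)$ and a weight $\lambda$, use the prediction-powered loss [cf. Angelopoulos et al., 2023]
$$\lambda\ell(x,\hat y(x);\theta)+\frac r\pi\big(\ell(x,y;\theta)-\lambda\ell(x,\hat y(x);\theta)\big).$$

**Corollary 4.2.** *Suppose that SGD with this loss satisfies Assumption 2.1 and that $\mathbb E_{P_*}[ss^\top]$ is nonsingular. The universal test rejects with probability one unless*
$$\lambda\nabla_\theta\ell(x,\hat y(x);\theta_{\rm PS})=\mathbb E[\nabla_\theta\ell(x,y;\theta_{\rm PS})\mid x]\quad\text{almost surely under the stable population.}$$

The right side is the efficient imputed gradient [Ji et al., 2025]. Any departure from it exposes the feedback.

## 5 Performativity on Top of Drift

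The test is always valid, but Theorem 3.2(b) guarantees power only if the map is nearly constant for a while. Some such condition is unavoidable for a learner that uses its whole batch symmetrically. It can be dropped if one observation is left unused.

**Proposition 5.1.** *(a). Let $\mathcal Z$ be finite, and let $\theta_{t+1}=\hat\theta(X_t)$ be invariant under permutations of the batch. Let $\mathcal D_t(\theta)=(1-\varepsilon)P_t+\varepsilon\mathcal D(\theta)$, with the $P_t$ independent and uniform on the simplex. There is $\varepsilon_0(|\mathcal Z|,n)>0$ such that, for $\varepsilon\le\varepsilon_0$ and every $\mathcal D$, the data over each finite horizon have exactly the law of a drift.*

*(b). Let the maps $\mathcal D_t$ be any exogenous sequence, and let the learning rule be arbitrary. Suppose that each round also supplies an independent draw $z_t^u$ from the current population, which the learner does not use. For $h,f:\mathcal Z\to[0,1]$, and conditionally on the maps, put*
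$$Y_t=\big(h(z_{t,1})-h(z_t^u)\big)f(z_{t+1,1}),\qquad \tau_t=\mathrm{Cov}_t\big(h(z_{t,1}),\,\mathcal D_{t+1}(\theta_{t+1})f\big).$$
*With probability at least $1-\alpha$, the averages of $Y_t$ and $\tau_t$ over the first $K$ odd rounds differ by at most $\sqrt{2\log(2/\alpha)/K}$.*

The quantity $\tau_t$ measures the effect of a training observation on the next population. It vanishes without performativity. If $h$ depends only on covariates, the extra observation can be unlabeled.

## 6 Examples

**A biased coin.** Let $z\sim\mathrm{Bernoulli}(\mu+\varepsilon\theta)$ on $\Theta=[0,1]$, with $\mu,\mu+\varepsilon\in(0,1)$ and loss $(z-\theta)^2/2$. Then $s=\varepsilon\psi/\Sigma$ and $J=1-\varepsilon$. Under RRM, every $\varepsilon\ne0$ is detected. Under SGD, a self-negating response ($\varepsilon<0$) is detected for every $a$. A self-fulfilling response ($\varepsilon>0$) is detected if $a\le1/2$ and masked otherwise.

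**Training on generated data.** Let $p_\theta$ be a minimal exponential family with bounded sufficient statistic, trained with the log loss. Let $\mathcal D(\theta)=(1-\lambda)p_{\theta_0}+\lambda p_\theta$, with $\theta_0$ interior and $0<\lambda<1$. Then $\theta_{\rm PS}=\theta_0$, $s=\lambda\psi$ and $V_{\rm perf}=(1-\lambda)^{-2}V_{\rm static}$. Square-summable steps therefore mask the contamination in every dimension and for every such $\lambda$.

**Strategic covariates.** In a regression model that is well specified at the stable point, $\mathbb E[\psi\mid x]=0$. If the covariate distribution responds to first order, then $\mathbb E[s\mid x]\ne0$. Condition (ii) fails, so the response is detected for every $a$.

## 7 Conclusion

Independent sampling within a round is enough to test for performativity against arbitrary drift. Ergodic retraining reveals every responsive population, while gradient descent conceals exactly the responses described in Theorem 4.1. The universal test is not designed for computational efficiency, and in practice one would use a few chosen witnesses, such as the sign test. The dichotomy does not cover unbounded scores or steps of order $1/t$.

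## A Theoretical Details

The letters $c$ and $C$ denote positive constants that may change from line to line. Under Assumption 2.1, we translate coordinates so that $\theta_{\rm PS}=0$. For a bounded function $f$, put
$$\mathsf c(f)=\mathbb E_{P_*}[sf],\qquad \mathsf k(f)=\mathbb E_{P_*}[\psi f].$$
Then $\mathcal D(\theta)f=P_*f+\mathsf c(f)^\top\theta+O(|\theta|^2)$.

### A.1 Details of Section 3

**Proof of Lemma 3.1.** Condition on $(P_t)$. Given the past, $W_{t_k}$ lies in $[-1,1]$ and has nonnegative mean. Hoeffding's lemma gives $\mathbb E_{t_k}e^{-u\lambda_kW_{t_k}}\le e^{u^2\lambda_k^2/2}$ for $u\ge0$. Iterate, and apply Markov's inequality with $u=x/|\lambda|$. ∎

**Proof of Theorem 3.2.** Under drift, the mean squared error of a forecast of the next population is at least the forecast's own sampling variance. Feedback violates this inequality. We turn it into a witness.

*Step 1: Construction.* Let $\mu(d\theta,dX)=\varpi(d\theta)\mathcal D(\theta)^n(dX)$ and $m(\theta,X)=\mathcal D(U(\theta,X))f$. By Jensen's inequality, approximating $f$ in $L^2\big(\int\mathcal D(U)\,d\mu\big)$ approximates $m$ in $L^2(\mu)$. We may therefore take $f$ simple, with the left side of (4) equal to some $v>0$.

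Choose a simple $m'$ with $\|m-m'\|_{L^2(\mu)}\le\sqrt v/4$. By the triangle inequality, the $\varpi$-average of the conditional variance of $m'$ given $\theta$ is at least $9v/16$.

The function $m'$ depends on each observation only through its cell in a finite partition. Let $e(z)$ be the indicator vector of that cell. Let $\bar m(\theta,\pi)$ be the mean of $m'(\theta,X)$ when the cells are drawn independently from a probability vector $\pi$. As $\theta$ varies, $\bar m(\theta,\cdot)$ ranges over finitely many polynomials. These have a common integer Lipschitz constant $L_0$ on the simplex.

For any simplex-valued function $\pi(\theta)$, and with $m'=m'(\theta,X)$, define
$$\begin{aligned}W(\theta,X,X')={}&(f(z'_1)-m')(f(z'_2)-m')-\big(m'-\bar m(\theta,\pi(\theta))\big)^2\\&+L_0^2\,\langle e(z_1)-\pi(\theta),\,e(z_2)-\pi(\theta)\rangle.\end{aligned}$$

*Step 2: The mean under drift.* Let $(X,X')\sim P_1^n\otimes P_2^n$ and $\pi_1=P_1e$. The variance of $m'$ cancels between the first two terms. The mean of $W$ is
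$$\big(P_2f-\bar m(\theta,\pi_1)\big)^2-\big(\bar m(\theta,\pi_1)-\bar m(\theta,\pi(\theta))\big)^2+L_0^2|\pi_1-\pi(\theta)|^2\ \ge\ 0.$$

*Step 3: The mean under the loop.* First take $\pi(\theta)=\mathcal D(\theta)e$. The conditional mean of $W$ given $\theta$ is then
$$\mathbb E[(m-m')^2\mid\theta]-\mathrm{Var}(m'\mid\theta),$$
whose $\varpi$-average is at most $-v/2$. Now replace $\pi$ by a simple, simplex-valued approximation in $L^1(\varpi)$, keeping this average below $-v/4$. Step 2 still applies. After rescaling, $W$ is a simple witness whose conditional mean $w(\theta)$ satisfies $\varpi w<0$.

Along odd times, and also along even times, $W_t-w(\theta_t)$ is a bounded martingale difference sequence. Hence $(2K)^{-1}\sum_{t\le2K}W_t\to\varpi w$ almost surely. For all large $K$, one of the two sums in family 1 that start at $T=1$ and $T=2$ is at most $-cK$. Their rejection thresholds have size $O(\sqrt{K\log K})$. This proves (a).

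*Step 4: Part (b).* Simple functions separate probability measures. So there is a simple $f$ for which $m(X)=\mathcal D(\hat\theta(X))f$ is not $P_*^n$-almost surely constant. The densities of $\mathcal D(\theta)^n$ are uniformly bounded above and below. Thus the variance of $m$ is bounded below, and $m$ can be approximated in $L^2$, both uniformly in $\theta$. The Lipschitz function $\mathcal D(\theta)e$ can also be approximated uniformly. The construction now gives $w(\theta)\le-2c$ for every $\theta$.

Replacing $\mathcal D$ by the maps $\mathcal D_t$ changes the conditional law of two batches by at most $2n\delta$ in total variation. For $\delta\le c/(4n)$, the conditional means in the window are therefore at most $-c$. By the Azuma–Hoeffding inequality, the sum over $K$ blocks is at most $-cK/2$ with probability at least $1-e^{-c^2K/8}$. Its threshold has size $O(\sqrt{K\log(2TK/\alpha)})$. Take $K$ to be a large multiple of $\log(2T/\alpha)$. ∎

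**Proof of Proposition 3.3.** By strong convexity, the distance of an empirical minimizer from $G(\theta_t)$ is at most a constant times the error of the empirical gradient at $G(\theta_t)$. Thus $\theta_{t+1}$, $\theta_t'$ and $\theta_t''$ are within $Cn^{-1/2}$ of $G(\theta_t)$ in $L^1$. Since $G$ is a contraction, all three are $O(n^{-1/2})$ in $L^1$, uniformly over $t\ge C\log n$.

Expanding the first-order conditions shows that each minimizer equals $H^{-1}$ times the corresponding sample mean of $\psi$, up to $o_P(n^{-1/2})$. Apply the central limit theorem conditionally, one round at a time. On every fixed window around $T_n$, each subsequential limit has the form
$$\sqrt n(\theta_t',\theta_t'')\Rightarrow(y_{t+1}+\tilde\xi_t,\ y_{t+1}-\tilde\xi_t),\qquad y_{t+1}=Ay_t+\xi_t,$$
where the $\xi_t,\tilde\xi_t$ are independent $\mathcal N(0,V_{\rm static})$. The window can be extended arbitrarily far back, the $y_t$ are bounded in $L^1$, and $|A|<1$. Hence $y$ is the stationary autoregression.

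The two limiting contrasts have covariance
$$\mathrm{Var}\Big(\sum_ju_j^\top y_j\Big)-\sum_ju_j^\top V_{\rm static}u_j.$$
Suppose this is nonnegative for all finitely supported $u$ with zero sum. Such sequences are dense in $\ell^2$, so for every $\omega$,
$$(I-Ae^{-i\omega})^{-1}V_{\rm static}(I-Ae^{-i\omega})^{-*}\succeq V_{\rm static}.$$
Inverting and averaging over $\omega$ gives $V_{\rm static}^{-1}+A^\top V_{\rm static}^{-1}A\preceq V_{\rm static}^{-1}$, which contradicts $A\ne0$.

Some contrast therefore has correlation $\varrho<0$. Centered Gaussians with this correlation have opposite signs with probability $q=1/2-\arcsin(\varrho)/\pi$. The continuous mapping theorem, followed by the ergodic theorem, gives the claim. For $d=1$ and $u=(-1,1)$, we have $\mathrm{Var}(y_2-y_1)=2V_{\rm static}/(1+A)$, so $\varrho=-A/(2+A)$. ∎

**Proof of Corollary 3.4.** For $B'=B_0$, the residuals follow a drift, which gives coverage. Under the additional hypotheses, the residuals for $B'\ne B_0$ form an ergodic loop. Its population at $\theta$ is the baseline translated by $(B_0-B')\theta$. Distinct translates of a probability measure are distinct, and $(B_0-B')\theta_{t+1}$ is not determined by $\theta_t$. Hence (4) holds for one of the countably many simple $f$, and Theorem 3.2(a) applies. ∎

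### A.2 Details of Section 4

When (ii) holds, $\Gamma=\Sigma M$ and $J=H-\Sigma M$. Inverting the two covariances shows that (iii) is then equivalent to $N\succeq0$, where
$$N:=H\Sigma^{-1}H-J^\top\Sigma^{-1}J=MH+HM-M\Sigma M=MJ+J^\top M+M\Sigma M.\tag{5}$$
In that case $M\succeq0$. Indeed, an eigenvector $u$ of $M$ with eigenvalue $\mu$ satisfies $0\le u^\top Nu=2\mu\,u^\top Hu-\mu^2u^\top\Sigma u$.

If $\mu>0$, the last expression in (5) gives $u^\top Nu>0$. Thus $V_{\rm perf}\ne V_{\rm static}$ in every masked loop.

#### A.2.1 Estimates for the iterates

The next two lemmas are standard stochastic approximation estimates.

**Lemma A.1.** *Let $\beta_t$ be a finite sum of positive multiples of powers of $t$, and let $p\ge2$. Suppose that $y_T$ is bounded and that, for $t\ge T$,*
$$y_{t+1}=A_ty_t+\eta_t(\xi_t+r_t).$$
*Assume that the $A_t$ are deterministic with $|A_t|\le1-c\eta_t$ for large $t$, that the $\xi_t$ are martingale differences, and that $\|r_t\|_p+\sqrt{\eta_t}\|\xi_t\|_p=O(\beta_t)$. Then $\|y_t\|_p=O(\beta_t)$. If $y_T=0$, the constant is uniform over large $T$.*

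*Proof.* We have $\beta_{t+1}/\beta_t=1+o(\eta_t)$. By induction, a nonnegative sequence with $u_{t+1}\le(1-c\eta_t)u_t+C\eta_t\beta_t$ is $O(\beta_t)$, uniformly in its starting time if it starts at zero. Unroll the recursion for $y_t$, and apply this fact to the contributions of $y_T$ and the $r_t$. For the $\xi_t$, use Burkholder's inequality in the form $\|\sum_jd_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$, and apply the same fact with $\beta_t^2$. ∎

Write $e_{t,i}(f)=f(z_{t,i})-\mathcal D(\theta_t)f$ and $\bar\psi_t=n^{-1}\sum_i\psi(z_{t,i})$. Define a linear process, started at zero, by
$$\theta^\circ_{t+1}=(I-\eta_tJ)\theta^\circ_t+\frac{\eta_t}n\sum_ie_{t,i}(\psi).$$
Let $V$ solve $JV+VJ^\top=\Sigma$.

**Lemma A.2.** *From any starting time and point, and for every $p\ge2$,*
$$\|\theta_t\|_p=O(\sqrt{\eta_t}),\qquad\|\theta_t-\theta_t^\circ\|_p=O(\eta_t),\qquad n\,\mathbb E[\theta^\circ_t\theta_t^{\circ\top}]/\eta_t\to V.$$
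*Moreover,*
$$\theta_{t+1}=(I-\eta_tH)\theta_t+\eta_t(\bar\psi_t+\xi_t+r_t),\tag{6}$$
*where $\mathbb E_t\xi_t=0$, $|\xi_t|\le C|\theta_t|$ and $|r_t|\le C(|\theta_t|^2+\eta_t^2)$.*

*Proof.* Projection does not increase the norm. Bounded gradients and Assumption 2.1(c) therefore give, for each integer $k\ge1$,
$$\mathbb E|\theta_{t+1}|^{2k}\le(1-2k\gamma_0\eta_t)\,\mathbb E|\theta_t|^{2k}+C\big(\eta_t^2\,\mathbb E|\theta_t|^{2k-2}+\eta_t^{2k}\big).$$
The first bound follows by induction on $k$.

For (6), expand the gradient at zero. The batch Hessian at zero is bounded and has conditional mean $H+O(|\theta_t|)$. Projection moves the iterate by at most $C\eta_t$, and only if $|\theta_t|+C\eta_t$ exceeds the distance from zero to the boundary of $\Theta$. Its effect can thus be absorbed in $r_t$.

Since $\mathbb E_t\bar\psi_t=\Gamma\theta_t+O(|\theta_t|^2)$, Lemma A.1 applies to $\theta_t-\theta^\circ_t$ with $A_t=I-\eta_tJ$ and $\beta_t=\eta_t$.

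Finally, $V_t=n\,\mathbb E[\theta_t^\circ\theta_t^{\circ\top}]/\eta_t$ is bounded and satisfies
$$V_{t+1}-V=(I-\eta_tJ)(V_t-V)(I-\eta_tJ)^\top+o(\eta_t).$$
Hence $V_t\to V$. ∎

#### A.2.2 Proof of Theorem 4.1: detection

*Step 1: The covariance between two streams.* Fix $h>0$ and bounded functions $f_1,\dots,f_l$ that sum to zero. Put $f_{(\tau)}=f_{\lceil\tau/h\rceil}$ for $0<\tau\le lh$.

For large $T$, take $b=\lceil h/\eta_T\rceil$ and $K=\lceil\log^2T\rceil$. Consider $K$ consecutive blocks of length $lb$, starting at $T$. They occupy $o(T)$ rounds, so $\eta_t/\eta_T\to1$ uniformly over them. Assign the time $\tau(t)=jh/b$ to the $j$-th round $t$ of a block. For $i=1,2$, put
$$Y_i=\sqrt{h/b}\sum_{t\in\text{block}}f_{(\tau(t))}(z_{t,i}).$$
The terms $P_*f_j$ cancel. By Lemma A.2,
$$Y_i=\sqrt{h/b}\sum_t\big(e_{t,i}(f_{(\tau(t))})+\mathsf c(f_{(\tau(t))})^\top\theta_t^\circ\big)+O_{L^4}(\sqrt{\eta_T}),$$
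and Burkholder's inequality gives $\|Y_i\|_4=O(1)$.

The variables $e_{t,1}$ and $e_{t',2}$ are uncorrelated for all $t,t'$. Also, $e_{t,i}$ is uncorrelated with $\theta^\circ_{t'}$ for $t'\le t$. For $t'>t$, with corresponding times $\tau'>\tau$, the linear recursion gives
$$\mathbb E[\theta_{t'}^\circ e_{t,i}(f)]=\frac{\eta_T}n\big(e^{-J(\tau'-\tau)}\mathsf k(f)+o(1)\big),\qquad \mathbb E[\theta^\circ_{t'}\theta_t^{\circ\top}]=\frac{\eta_T}n\big(e^{-J(\tau'-\tau)}V+o(1)\big).$$
The terms with $t=t'$ contribute $O(\eta_T)$ to $\mathbb E[Y_1Y_2]$. Hence, uniformly over the $K$ blocks,
$$\mathbb E[Y_1Y_2]\to\mathcal Q:=\frac2n\iint_{\tau<\tau'}\mathsf c(f_{(\tau')})^\top e^{-J(\tau'-\tau)}\big(\mathsf k(f_{(\tau)})+V\mathsf c(f_{(\tau)})\big)\,d\tau\,d\tau'.\tag{7}$$

*Step 2: A negative value of $\mathcal Q$ implies detection.* Suppose $\mathcal Q<0$. By continuity in $L^2(P_*)$, we may take the $f_j$ simple, still with zero sum. Multiply them by a small rational $\varepsilon>0$. Since $|\mathrm{clip}(y)-y|\le|y|^3$, the corresponding witness in family 2 has mean
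$$\varepsilon^2\mathcal Q/h+O(\varepsilon^4)+o(1).$$
For a suitable $\varepsilon$, its average $\bar W$ over the $K$ blocks therefore has mean at most $-2c$ for all large $T$. Since $\bar W\ge-1$, we get $\mathbb P(\bar W\le-c)\ge c$. The rejection threshold for $\bar W$ has size $O(\sqrt{\log T/K})=o(1)$. So the event $E$ that the test ever rejects has probability at least $c$.

The same argument applies given the log up to any fixed time. Neither (7) nor the asymptotic bound on $\|Y_i\|_4$ depends on the starting time or point, because $\theta^\circ$ is a contracting recursion driven by uniformly bounded martingale differences. Thus $\mathbb E_t\mathbf 1_E\ge c$ almost surely for every $t$. Lévy's zero–one law gives $\mathbb P(E)=1$.

*Step 3: If $\mathcal Q$ is never negative, then (ii) and (iii) hold.* Let $\Phi=(\psi^\top,s^\top)^\top$ and take $f_{(\tau)}=u(\tau)^\top\Phi$. With $\mathsf F=\mathbb E_{P_*}[ss^\top]$, we have $\mathsf c(f_{(\tau)})=\mathsf Cu(\tau)$ and $\mathsf k(f_{(\tau)})=\mathsf Ku(\tau)$, where
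$$\mathsf C=[\,\Gamma^\top\ \ \mathsf F\,],\qquad\mathsf K=[\,\Sigma\ \ \Gamma\,].$$
Then (7) is a translation-invariant quadratic form in $u$ with an integrable kernel, so it is continuous on $L^2(\mathbb R)$. Compactly supported step functions with equal steps and zero integral are dense in that space. By Plancherel's theorem, nonnegativity of the form implies
$$\Psi(\omega)+\Psi(\omega)^*\succeq0\quad\text{for all }\omega,\qquad \Psi(\omega)=\mathsf C^\top(i\omega I+J)^{-1}(\mathsf K+V\mathsf C).$$
As $|\omega|\to\infty$, the left side equals
$$\frac{\mathsf C^\top\mathsf K-\mathsf K^\top\mathsf C}{i\omega}+\frac{\mathsf C^\top J\mathsf K+\mathsf K^\top J^\top\mathsf C+\mathsf C^\top\Sigma\mathsf C}{\omega^2}+O(|\omega|^{-3}).\tag{8}$$

The first term changes sign with $\omega$, so it must vanish. That is,
$$\mathsf C^\top\mathsf K=\begin{pmatrix}\Gamma\Sigma&\Gamma^2\\ \mathsf F\Sigma&\mathsf F\Gamma\end{pmatrix}$$
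is symmetric. The upper left block shows that $M:=\Sigma^{-1}\Gamma=\Gamma^\top\Sigma^{-1}$ is symmetric. The off-diagonal blocks give $\mathsf F=(\Gamma^\top)^2\Sigma^{-1}=\Gamma^\top\Sigma^{-1}\Gamma$. Therefore
$$\mathrm{Cov}_{P_*}(s-M\psi)=\mathsf F-\Gamma^\top\Sigma^{-1}\Gamma=0,$$
which is (ii).

The numerator of the second term in (8) must now be positive semidefinite. By (5), its upper left block is $\Sigma N\Sigma$. This gives (iii).

*Step 4: The case where (ii) and (iii) hold but $a\le1/2$.* Here $M\succeq0$, $M\ne0$ and $\mathsf c(f)=M\mathsf k(f)$. Approximating a suitable linear function of $\psi$ gives a simple $f$ with $|f|\le1$ and $\mathsf c(f)^\top\mathsf k(f)>0$. By (6),
$$\Delta_t:=\mathcal D(\theta_{t+1})f-\mathcal D(\theta_t)f=\eta_t\mathsf c(f)^\top\bar\psi_t+O(\eta_t|\theta_t|+\eta_t^2).$$
The witness in family 3 therefore satisfies
$$\mathbb E_tW_t=\tfrac14\mathbb E_t\big[(\Delta_t-e_{t,1}(f))(\Delta_t-e_{t,2}(f))\big]=-\frac{\eta_t}{2n}\mathsf c(f)^\top\mathsf k(f)+O(\eta_t|\theta_t|+\eta_t^2).$$

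Let $D_r$ be the sum of $t^{-1/2}\eta_t$ over odd $t\le2^r$. Since $a\le1/2$, we have $D_r\ge cr$. The squared weights sum to $O(r)$. The $r$-th weighted sum thus equals $-cD_r+o_P(D_r)+O_P(\sqrt r)$, while its threshold has size $O(\sqrt{r\log r})$. It triggers rejection with probability tending to one. Together with Steps 2 and 3, this proves detection. ∎

#### A.2.3 Proof of Theorem 4.1: masking

Assume (i)–(iii). We design a drift whose approximate Kalman filter reproduces the learner. Throughout, we use $\eta_t^2=o(1/t)$ and $1/t=o(\eta_t)$.

*Step 1: Normal form.* If $Mu=0$, then $u^\top Nu=0$. Since $N\succeq0$, this gives $MHu=Nu=0$. So $H$ preserves $\ker M$. Write $nM=L^\top L$ with $L$ of full row rank. Then $LH=BL$ for a square matrix $B$. Put
$$x_t=L\theta_t,\qquad S_t=L\bar\psi_t,\qquad\mathcal I=L\Sigma L^\top/n\succ0.$$
Since $nN=L^\top(B+B^\top-\mathcal I)L$, we have
$$B+B^\top\succeq\mathcal I.\tag{9}$$
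The conditional density $q_t=\prod_ip(z_{t,i},\theta_t)$ of batch $t$ and the bounded statistic $S_t$ satisfy
$$\log q_t=x_t^\top S_t+O(|\theta_t|^2),\qquad\mathbb E_tS_t=\mathcal Ix_t+O(|\theta_t|^2),\qquad\mathrm{Cov}_t(S_t)=\mathcal I+O(|\theta_t|).\tag{10}$$

*Step 2: The drift.* For large $t$, define
$$\Pi_t=(\eta_t^{-1}I-\mathcal I)^{-1},\qquad F_t=(1-1/t)I-\eta_t(B-\mathcal I),\qquad\Omega_t=\Pi_{t+1}-\eta_tF_tF_t^\top.$$
Expanding gives
$$\Omega_t=\eta_t^2(B+B^\top-\mathcal I)+(2-a)\frac{\eta_t}tI+O(\eta_t^3).$$
By (9), $\Omega_t\succ0$ for large $t$.

Fix a large $T$ and a vector $m_T$. Let $v_T\sim\mathcal N(m_T,\Pi_T)$, and let $v_{t+1}$ equal $F_tv_t$ plus independent $\mathcal N(0,\Omega_t)$ noise. Define
$$P_t(dz)\propto\exp\big(v_t^\top L\psi(z)/n\big)P_*(dz).$$
The process $v$ is generated without reference to the batches, so this is a drift. The density of $P_t^n$ with respect to $P_*^n$ has the form
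$$\exp\big(v_t^\top S_t-\tfrac12v_t^\top\mathcal Iv_t-R(v_t)\big).$$
Here $R$ is the cumulant generating function of $S_t$ under $P_*^n$, minus its quadratic part. Since $S_t$ is bounded and centered under $P_*^n$,
$$|\nabla^3R(v)|\le C,\qquad|\nabla^2R(v)|\le C|v|,\qquad|\nabla R(v)|\le C|v|^2.\tag{11}$$

Until Step 6, we take $m_T=x_T$. We compare the loop with this drift conditionally on $\theta_T$, and then average over $\theta_T$. All constants are uniform in $T$ and in the horizon $T'\ge T$.

*Step 3: An auxiliary Gaussian filter.* Consider the model with the same process $v$, but with observations $S_t\sim\mathcal N(\mathcal Iv_t,\mathcal I)$. Its likelihood in $v_t$ is proportional to $\exp(v_t^\top S_t-\frac12v_t^\top\mathcal Iv_t)$. By the choice of $\Pi_t$ and $\Omega_t$, its Kalman filter has predictive law $\nu_t=\mathcal N(m_t,\Pi_t)$ and updated covariance $\eta_tI$, where
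$$m_{t+1}=F_t(m_t+\eta_t\iota_t),\qquad\iota_t=S_t-\mathcal Im_t.$$

Run this filter on the statistics $S_t$ of the actual loop. The matrix $A_t=F_t(I-\eta_t\mathcal I)$ equals $I-\eta_tB+O(1/t)$, so $|A_t|\le1-c\eta_t$ by (9). Subtracting $L$ times (6) gives
$$m_{t+1}-x_{t+1}=A_t(m_t-x_t)-\eta_tL(\xi_t+r_t)+O(|x_t|/t+\eta_t^2).$$
Lemma A.1 yields, for every $p\ge2$,
$$\|m_t-x_t\|_p\le C\beta_t,\qquad\beta_t=\eta_t+\frac1{t\sqrt{\eta_t}}.\tag{12}$$
The sequence $\beta_t$ is decreasing and is $O(\sqrt{\eta_t})$. Combining (10) and (12), we obtain
$$\|m_t\|_p\le C\sqrt{\eta_t},\qquad\|\mathbb E_t\iota_t\|_p\le C\beta_t,\qquad\big\|\mathbb E_t[\iota_t\iota_t^\top]-\mathcal I-\mathcal I\Pi_t\mathcal I\big\|_p\le C\sqrt{\eta_t}.\tag{13}$$

Let $\tilde\nu$ be the auxiliary posterior of $(v_T,\dots,v_{T'})$ given $S_T,\dots,S_{T'}$. Under $\tilde\nu$, the variable $v_{T'}$ has law $\mathcal N(m_{T'}+\eta_{T'}\iota_{T'},\eta_{T'}I)$. Given the later states, $v_t$ is Gaussian with a covariance that does not depend on the data, and with mean
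$$m_t+\eta_t\iota_t+\mathsf G_t(v_{t+1}-m_{t+1}),\qquad\mathsf G_t=\eta_tF_t^\top\Pi_{t+1}^{-1}=I-\eta_tB^\top+o(\eta_t).$$
A draw $\tilde v$ from $\tilde\nu$ can therefore be written as
$$\tilde v_t=m_t+\sum_{j=t}^{T'}w_{tj}\iota_j+\zeta_t,\qquad w_{tj}=\eta_j\mathsf G_t\cdots\mathsf G_{j-1},\tag{14}$$
where $\zeta_t$ is a centered Gaussian vector independent of the data. By (9), $|\mathsf G_t|\le1-c\eta_t$. A telescoping sum then gives
$$|w_{tj}|\le\eta_t,\qquad\sum_{j\ge t}|w_{tj}|\le C.\tag{15}$$

In the auxiliary model itself, the innovations are independent with laws $\mathcal N(0,\mathcal I+\mathcal I\Pi_j\mathcal I)$, and $v_t-m_t\sim\mathcal N(0,\Pi_t)$. Let $\iota_j^\circ$ have these laws, independently of each other and of everything else. It follows that
$$\sum_{j=t}^{T'}w_{tj}\iota_j^\circ+\zeta_t\sim\mathcal N(0,\Pi_t).\tag{16}$$

*Step 4: An entropy bound.* Put $g_t=\int\exp(v^\top S_t-\frac12v^\top\mathcal Iv)\,\nu_t(dv)$. By Bayes' rule, the density of the drift on rounds $T,\dots,T'$, relative to independent sampling from $P_*$, is
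$$\Big(\prod_tg_t\Big)\int\exp\Big(-\sum_tR(v_t)\Big)\,d\tilde\nu.$$
By Jensen's inequality, the relative entropy of the loop with respect to the drift is at most
$$\sum_{t=T}^{T'}\Big(\mathbb E\log\frac{q_t}{g_t}+\mathbb ER(\tilde v_t)\Big).\tag{17}$$

Let $u_t=\log(q_t/g_t)$. Let $\mathrm{osc}_t$ be its oscillation as a function of $X_t$, with the past fixed. Up to a term that does not depend on $X_t$,
$$\log g_t=m_t^\top S_t+\tfrac12\eta_t|S_t-\mathcal Im_t|^2.$$
By (10),
$$\mathrm{osc}_t\le C\big(|x_t-m_t|+|\theta_t|^2+\eta_t(1+|m_t|)\big),$$
so $\mathbb E\,\mathrm{osc}_t^2\le C\beta_t^2$. Also, $\mathbb E_te^{-u_t}=\int g_t\,dP_*^n=\int e^R\,d\nu_t$. Hoeffding's lemma and Jensen's inequality give
$$\mathbb E_tu_t\le\tfrac18\mathrm{osc}_t^2-\log\int e^R\,d\nu_t\le\tfrac18\mathrm{osc}_t^2-\int R\,d\nu_t.$$
Hence the $t$-th term of (17) is at most
$$C\beta_t^2+\mathbb ER(\tilde v_t)-\mathbb E\int R\,d\nu_t.\tag{18}$$

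*Step 5: Cancelling the cubic terms.* Bounding the last two terms separately gives only $O(\eta_t^{3/2})$, which is not summable for $a\le2/3$. We compare them by Lindeberg's replacement method.

By (14) and (16), replacing every $\iota_j$ by $\iota_j^\circ$ turns $\mathbb ER(\tilde v_t)$ into $\mathbb E\int R\,d\nu_t$. For $t\le j\le T'$, put
$$Z_j=m_t+\sum_{t\le k<j}w_{tk}\iota_k+\sum_{j<k\le T'}w_{tk}\iota_k^\circ+\zeta_t.$$
Split each $\iota_k$ into its conditional mean and a bounded martingale difference. Burkholder's inequality, (13), (15) and (16) give $\|Z_j\|_4\le C\sqrt{\eta_t}$.

The variable $Z_j$ depends only on the log before batch $j$ and on independent Gaussians other than $\iota_j^\circ$. Expand $R$ to second order around $Z_j$, and condition on these variables. By (11), (13) and the Cauchy–Schwarz inequality,
$$\big|\mathbb ER(Z_j+w_{tj}\iota_j)-\mathbb ER(Z_j+w_{tj}\iota_j^\circ)\big|\le C\big(|w_{tj}|\,\eta_t\beta_j+|w_{tj}|^2\sqrt{\eta_t\eta_j}+|w_{tj}|^3\big).$$
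The differences on the left telescope in $j$. By (15), the sum of the right sides is at most $C(\eta_t\beta_t+\eta_t^2)\le C\beta_t^2$. Thus (18) is $O(\beta_t^2)$, and (17) is at most
$$C\sum_{t\ge T}\beta_t^2=O(T^{1-2a}+T^{a-1}).$$

*Step 6: Conclusion.* Relative entropy on an infinite sequence is the supremum of its finite-horizon values, so the bound holds with $T'=\infty$. Now draw $m_T$ from the law of $x_T$, independently of the data. The resulting mixture is again a drift. Joint convexity of relative entropy gives the claim about $(X_t)_{t\ge T}$, and Pinsker's inequality bounds the power by $\alpha+o(1)$.

For the entire log, fix one large $T$, take $m_T=0$, and set $P_t=P_*$ for $t<T$. Lemma A.1 still gives (12), now with a constant depending on $T$. The rest of the argument is unchanged. Since $\log p$ is bounded, the first $T-1$ rounds contribute a finite amount. Hence $\kappa<\infty$. If $\mathbb M(E)\le\alpha$, the data processing inequality gives $\kappa\ge\mathbb Q(E)\log(1/\alpha)-\log2$, which is the stated bound on power.

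Finally, $(B-\mathcal I)L=LJ$, so every eigenvalue of $B-\mathcal I$ is an eigenvalue of $J$ and has positive real part. Thus $F_t$ contracts by a factor $1-c\eta_t$ in a suitable fixed Euclidean norm. Since $\Omega_t=O(\eta_t^2)$, we get $\mathbb E|v_t|^2=O(\eta_t)$. Gaussian tails and the Borel–Cantelli lemma give $v_t\to0$ almost surely, and hence $P_t\to P_*$ in total variation. ∎

**Proof of Corollary 4.2.** The indicator $r$ is independent of $(x,y)$ and its law does not depend on $\theta$. So $\mathbb E[s\mid x,r]$ is the score of the law of $x$, and it does not depend on $r$. If (ii) holds, then $M$ is nonsingular, so $\mathbb E[\psi\mid x,r]$ does not depend on $r$ either. Comparing $r=1$ with $r=0$ gives the stated identity. When the identity fails, (ii) fails and Theorem 4.1 applies. ∎

### A.3 Details of Section 5

**Proof of Proposition 5.1.** (a). Let $\mathcal K$ be the cone of nonnegative mixtures of the laws $P^n$, viewed inside the space of permutation-invariant functions on $\mathcal Z^n$. Let $k_0=\int P^n\,dP>0$, where $dP$ is the uniform law on the simplex.

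The monomials of degree $n$ are linearly independent on the simplex. Therefore $g\mapsto\int g(P)P^n\,dP$ is a linear bijection from homogeneous polynomials of degree $n$ onto the invariant functions. It sends the polynomial $(\sum_zP(z))^n$, which equals one on the simplex, to $k_0$. So $k_0$ is interior to $\mathcal K$. Choose $\delta\in(0,1)$ such that $k_0w\in\mathcal K$ for every invariant $w$ with $|w-1|\le3\delta$.

After integrating out the $P_t$, the batches form a Markov chain with transition probabilities $k_0(x')(1+\chi(x,x'))$. The function $\chi$ is permutation invariant in each argument, and $|\chi|\le C\varepsilon$. Likewise, the initial law is $k_0(1+\chi_1)$ with $|\chi_1|\le C\varepsilon$. The constant depends only on $|\mathcal Z|$ and $n$.

Let $x^1,\dots,x^m$ represent the permutation orbits in $\mathcal Z^n$. Let $a_j$ be $\delta$ times the indicator of the $j$-th orbit, and put $b_j=m\chi(x^j,\cdot)/\delta$. For small $\varepsilon$, all of $|a_j|$, $|b_j|$ and $|\chi_1|$ are at most $\delta$. With $j$ uniform and $\sigma$ an independent random sign,
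$$1+\chi(x,x')=\mathbb E\big[(1+\sigma a_j(x))(1+\sigma b_j(x'))\big].$$

Insert an independent copy of this identity at every transition. The law of $(X_1,\dots,X_T)$ becomes an average of products over rounds. Each factor is $k_0$ times at most two invariant functions within $\delta$ of one, so it lies in $\mathcal K$. The law is thus a nonnegative mixture of products $P_1^n\otimes\cdots\otimes P_T^n$. It has total mass one, so it is a drift.

(b). Given the past, $z_t^u$ has the same law as $z_{t,1}$ and is independent of $\theta_{t+1}$. Integrating out batch $t+1$ gives $\mathbb E_tY_t=\tau_t$. The variables $Y_t$ at odd times lie in $[-1,1]$ and use disjoint pairs of rounds. The Azuma–Hoeffding inequality completes the proof. ∎
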